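# The Exact Quantization Error of Straight-Through Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with the straight-through estimator (STE) is used because it produces better low-precision models than rounding a trained model. Its general convergence guarantees show no such advantage. We compute the advantage exactly for quadratic losses on a randomly shifted grid. For a Hessian $H$ and weight decay $\lambda$, the weights that oscillate forever form a determinantal point process with kernel $H(H+\lambda I)^{-1}$, and all other weights freeze. This gives a closed formula for the loss of the model that assigns each weight its most frequent value. In expectation, this model is never worse than nearest rounding. With tuned weight decay, its error is minimax optimal among all quantization methods, up to an absolute constant, for every spectrum. For losses of bounded rank it attains the exact minimax constant. The law extends to smooth convex losses with a piecewise-linear quantizer. For binary weights and arbitrary convex losses, we show that the optimal error floor is attained and depends on the rank of the gradients rather than the number of weights.

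## 1 Introduction

Large models are commonly deployed with their weights restricted to a coarse grid. One can train in full precision and round afterwards, or keep the quantizer in the training loop. The standard method for the second approach is the straight-through estimator (Bengio et al., 2013; Courbariaux et al., 2015). It stores real latent weights, evaluates the gradient at their rounded values, and applies this gradient to the latent weights as though rounding had derivative one.

The resulting recursion is discontinuous. Its quantized iterates usually do not converge, because some weights keep jumping between adjacent grid points (Nagel et al., 2022). For $n$ weights and grid spacing $\Delta$, the convex bounds of Li et al. (2017) either contain a floor proportional to $\sqrt n\Delta$ or concern the latent weights. They do not distinguish STE from rounding after training. Does STE provably find a better quantized model, and by how much? Which weights oscillate? Could a different method do substantially better?

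To our knowledge, these questions have been open even for least squares. We answer them as follows.

- First, we find the exact law of the limit of STE for every quadratic loss. The oscillating weights form a determinantal point process. Each weight oscillates with probability equal to its ridge leverage score, so the expected number that oscillate is the effective dimension. Stochastic STE converges to this limit almost surely. With positive weight decay, polynomially many steps identify the final model.

- Second, we obtain the expected loss in closed form. Nearest rounding costs $\Delta^2\sum_j\mu_j/24$, where $\mu_j$ are the eigenvalues of the Hessian. Tuned STE costs at most $\Delta^2\sum_j\min(\mu_j,h)/12$, where $h$ is the largest diagonal entry. For a constant diagonal, the gain is a factor $n/m$ at rank $m$, and of order $n^{1-1/p}$ when $\mu_j\asymp j^{-p}$ with $p>1$.

- Third, we prove matching worst-case lower bounds. They apply to the best point of the grid, and hence to every quantization method, regardless of its running time.

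- Finally, we treat nonquadratic losses. The law persists for smooth convex losses, and its proof bounds the number of off-grid weights for weakly convex losses. For unmodified BinaryConnect, a separate argument gives an optimal floor that does not grow with $n$.

The closest earlier work treats STE as an optimization method. Bai et al. (2019) and Dockhorn et al. (2021) identify it with dual averaging, and our convergence proofs use this dual viewpoint. Jin et al. (2025) relate STE to convex piecewise-affine regularization. Ma and Xiao (2025) show that critical points of such regularized problems are mostly quantized when parameters outnumber observations. Other analyses concern recovery of a teacher network (Yin et al., 2019; Jeong et al., 2025), high-dimensional limits with Gaussian inputs (Ichikawa et al., 2025), and algorithmic stability (Ying, 2026). These works do not determine the quantization error for a general Hessian.

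A separate literature designs rounding procedures that exploit curvature. Linear-algebraic rounding leaves at most $m$ fractional coordinates under $m$ constraints (Beck and Fiala, 1981). Related guarantees for neural networks hold for greedy path following (Lybrand and Saab, 2021), for GPTQ (Frantar et al., 2023; Chee et al., 2023), and for discrepancy-based rounding (Chee et al., 2025). Our results show that the ordinary STE recursion already attains the optimal worst-case error.

Our main proof is a change of variables in the optimality conditions, a technique used for the lasso by Zhou (2014). Gautier et al. (2017) connect linear programs, zonotope tilings and projection determinantal processes. Without weight decay, the underlying tiling here comes from the multigrid construction of de Bruijn (1981). Random grid offsets are classical in quantization (Schuchman, 1964).

Section 2 defines the equilibrium of STE, and Section 3 specifies the algorithm. Section 4 contains the results for quadratic losses. Sections 5 and 6 consider general losses and binary weights, and Section 7 states the limitations. All proofs are in the Appendix.

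## 2 Straight-Through Equilibria

Weight $i$ is restricted to the grid $G_i=s_i+\Delta\mathbb Z$. The quantizer $Q$ rounds each coordinate to its nearest grid point, with ties rounded up. We call the midpoints between grid points *thresholds*.

**Assumption 1 (Random offsets).** The offset vector $s$ is uniform on $[0,\Delta)^n$ and is held fixed during training. The loss and the initialization do not depend on $s$.

Through Section 4 we consider
$$L(q)=L^*+\tfrac12(q-w^*)^\top H(q-w^*),\qquad H\succeq0 .$$
This includes least squares and the layerwise reconstruction loss used to quantize neural networks. Let $P$ be the orthogonal projection onto the range of $H$, let $H^+$ be the pseudoinverse, and write $\|x\|_A^2=x^\top Ax$.

Given a weight decay $\lambda\ge0$, an anchor $w^\circ$, and estimates $\hat g_t$ of $\nabla L(q_t)$, STE runs
$$q_t=Q(w_t),\qquad w_{t+1}=w_t-\eta_t\{\hat g_t+\lambda(w_t-w^\circ)\}.\tag{1}$$
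Ordinary weight decay has $w^\circ=0$, and decay toward a trained model has $w^\circ=w^*$. When $\lambda=0$, we set $w^\circ=w_1$. Define
$$K=\begin{cases}H(H+\lambda I)^{-1},&\lambda>0,\\ P,&\lambda=0,\end{cases}\qquad d_\lambda=\operatorname{tr}K,\qquad a=Kw^*+(I-K)w^\circ .$$
The entries $K_{ii}$ are the ridge leverage scores, $d_\lambda$ is the effective dimension, and $a$ is the limit of the same training procedure in full precision. Since $Q(a)-a$ is uniform on $[-\Delta/2,\Delta/2]^n$, rounding after training costs
$$\mathbb E L(Q(a))-L(a)=\frac{\Delta^2}{24}\operatorname{tr}H.\tag{2}$$

The surrogate derivative in (1) is the finite difference $\{Q(x+\Delta)-Q(x)\}/\Delta=1$, taken at a fixed radius. Its bias multiplies $\nabla L$, so it does not displace a zero of $\nabla L$. Zeng et al. (2026) establish the corresponding cancellation for derivative-free temporal-difference learning. Here the zeros of $\nabla L$ generally lie off the grid, so they can be reached only on average.

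To describe these averages, let $\bar Q(w)_i=[w_i-\Delta/2,w_i+\Delta/2]$ if $w_i$ is a threshold, and $\bar Q(w)_i=\{Q(w)_i\}$ otherwise. An *equilibrium* is a pair $(w,u)$ satisfying
$$u\in\bar Q(w),\qquad Ku+(I-K)w=a.\tag{3}$$
The linear equation is equivalent to the two conditions $\nabla L(u)+\lambda(w-w^\circ)=0$ and $(I-P)(w-w^\circ)=0$. We write
$$\varepsilon=u-w,\qquad F=\{i:u_i\notin G_i\}.$$

## 3 Methodology

Let $\mathcal F_t$ contain the offsets and all randomness used before step $t$. Put $\zeta_t=\hat g_t-\nabla L(q_t)$.

**Assumption 2 (Gradient noise).** The noise lies in the range of $H$, and
$$\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\zeta_t\|_{H^+}^2\mid\mathcal F_t]\le\sigma^2(1+\|q_t-w^*\|^2).$$

This holds for exact gradients, and for minibatch least squares when the data have finite fourth moments.

**Assumption 3 (Step sizes).** The sequence $\eta_t$ is deterministic and nonincreasing, $\sum_t\eta_t^2<\infty$, and $\inf_t t\eta_t>0$.

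We analyze both the iterates $q_t$ and the output of the following procedure.

> **Algorithm 1 (STE with averaged output).**
>
> 1. Run (1) for $T$ steps.
> 2. Form $\bar q_T=T^{-1}\sum_{t\le T}q_t$.
> 3. Return the grid point $\hat q_T=Q(\bar q_T)$.

For a weight that alternates between two adjacent values, the last step selects the more frequent one. Nagel et al. (2022) use this rule to freeze oscillating weights. We apply it only at the end, leaving training unchanged.

## 4 Theoretical Analysis

### 4.1 The law of the equilibrium

For a symmetric matrix $0\preceq K\preceq I$, a random set $F\subseteq[n]$ has law $\mathrm{DPP}(K)$ if $\Pr(S\subseteq F)=\det K_{SS}$ for every $S$.

**Theorem 1 (Determinantal law).** Under Assumption 1, there is almost surely exactly one equilibrium. It satisfies
$$u=a+(I-K)\varepsilon,\qquad w=a-K\varepsilon .$$
Moreover, $\varepsilon$ is uniform on $[-\Delta/2,\Delta/2]^n$, the set $F$ has law $\mathrm{DPP}(K)$, and $\varepsilon$ and $F$ are independent.

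The error $u-a$ is thus an ordinary rounding error filtered by $I-K$, which suppresses the directions of high curvature. In exchange, $d_\lambda$ weights on average are left off the grid.

### 4.2 Convergence

**Theorem 2 (Freezing and oscillation).** Suppose Assumptions 1–3 hold.

(a) Almost surely, $w_t\to w$ and $\bar q_T\to u$. For $i\notin F$, eventually $q_{t,i}=u_i$. For $i\in F$, eventually $q_{t,i}\in\{w_i\pm\Delta/2\}$, and the upper value has limiting frequency $1/2+\varepsilon_i/\Delta\in(0,1)$. For all large $T$, the output $\hat q_T$ equals $\hat q:=Q(u)$.

(b) Let $\lambda>0$ and $w_1=w^\circ$. Let $B\ge2$ bound $n$, $\lambda^{\pm1}$, $\Delta^{\pm1}$, $\|H\|$, $\sigma$ and $\|w^\circ-w^*\|$. There are absolute constants $c,C$ such that the steps $\eta_t=1/\{\lambda(t+B^c)\}$ give
$$\Pr(\hat q_T\ne\hat q)\le B^CT^{-1/8}.$$

In particular, $F$ is exactly the set of weights that oscillate forever.

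### 4.3 The exact quantization error

Let $R_\lambda(H)=\mathbb EL(\hat q)-L(a)$.

**Theorem 3 (Exact error).** Under Assumption 1,
$$R_\lambda(H)=\frac{\Delta^2}{24}\Big\{\sum_iK_{ii}(H_{ii}+\lambda)-\lambda\sum_{i\ne j}K_{ij}^2\Big\}.\tag{4}$$
This is at most the rounding error (2). For $\lambda>0$, equality holds if and only if $H$ is diagonal.

The advantage of STE therefore comes entirely from interactions between weights. It is absent in scalar and isotropic models. It is also absent when $H$ is invertible and $\lambda=0$, in which case every weight oscillates.

The iterates themselves pay an additional price for oscillating.

**Proposition 1 (Loss of the iterates).** Suppose Assumptions 1–3 hold, and let $h=\max_iH_{ii}$.

(a) The expectations of the upper and lower limits of $T^{-1}\sum_{t\le T}L(q_t)-L(a)$ both lie in the interval
$$\frac{\Delta^2}{24}\Big\{\lambda\operatorname{tr}K(I-K)+2\sum_iK_{ii}H_{ii}\Big\}\ \pm\ \frac{\pi^2\Delta^2}{128}\sum_{i\ne j}|H_{ij}|K_{ii}K_{jj}.$$

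(b) If $w^\circ=w^*$ or $\lambda=0$, then
$$\mathbb E\limsup_tL(q_t)-L^*\le\Delta^2\{\lambda d_\lambda/12+h(d_\lambda+d_\lambda^2)\}.$$

For diagonal $H$ and $\lambda=0$, the iterates are on average exactly twice as costly as rounding. For rank $m$, constant diagonal and $\lambda=0$, even the worst late iterate improves on rounding once $m\ll\sqrt n$.

### 4.4 Minimax optimality

Let $\mathrm{OPT}(H)=\mathbb E\min_{q\in\prod_iG_i}L(q)-L^*$. This is a lower bound for every method that returns a grid point. Given $h>0$ and $\mu_1\ge\dots\ge\mu_n\ge0$ with $\sum_j\mu_j\le nh$, let $\mathcal H(\mu,h)$ contain all $H\succeq0$ whose diagonal entries are at most $h$ and whose $j$th largest eigenvalue is at most $\mu_j$ for every $j$.

**Theorem 4 (Optimality).** Suppose Assumption 1 holds.

(a) Over all $H\succeq0$ of rank at most $m\le n$ with diagonal entries at most $h$,
$$\sup_HR_0(H)=\sup_H\mathrm{OPT}(H)=\frac{mh\Delta^2}{24}.$$

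(b) With $w^\circ=w^*$ and $\lambda=h$, and suprema over $\mathcal H(\mu,h)$,
$$\frac{\Delta^2}{144}\sum_j\min(\mu_j,h)\le\sup_H\mathrm{OPT}(H)\le\sup_HR_h(H)\le\frac{\Delta^2}{12}\sum_j\min(\mu_j,h).$$

(c) If $H$ has eigenvalues $\mu_j$ and constant diagonal $h$, then $R_\lambda(H)\ge\frac{\Delta^2}{32}\sum_j\min(\mu_j,h)$ for every $\lambda\ge0$.

For a constant diagonal, parts (b) and (c) show that $\lambda=h$ is within a factor $8/3$ of the best weight decay. Table 1 collects the consequences.

**Table 1.** Expected excess loss in units of $\Delta^2/24$. The last three rows assume $H_{ii}=h$ for all $i$.

| Hessian | Nearest rounding | Algorithm 1 |
|---|---|---|
| Diagonal, any $\lambda$ | $\operatorname{tr}H$ | $\operatorname{tr}H$ |
| Rank $m$, $\lambda=0$ | $nh$ | $mh$ |
| Eigenvalues $\mu_j$, best $\lambda$ | $\sum_j\mu_j$ | $\asymp\sum_j\min(\mu_j,h)$ |
| $\mu_j\asymp j^{-p}$, $p>1$, best $\lambda$ | $\asymp1$ | $\asymp n^{-(p-1)/p}$ |

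**Remark 1 (Finite grids).** Truncate each $G_i$ to an interval containing $a_i\pm\Delta\{1+\sqrt{\log(2n/\delta)/2}\}$. The rows of $I-K$ have norm at most one. By Hoeffding's inequality, with probability at least $1-\delta$ all grid points within $\Delta$ of each $u_i$ are retained. On this event, the proof of Theorem 2(a) applies to the truncated quantizer and gives the same limit.

## 5 General Smooth Losses

For $\rho\in(0,1)$, let $Q_\rho$ replace each jump of $Q$ by a linear ramp of width $\rho\Delta$ centered at the threshold. Quantizers of this type are used by Dockhorn et al. (2021) and Jin et al. (2025). Set $Q_0=\bar Q$.

Let $L$ be twice continuously differentiable with bounded Hessian, and let $\lambda>0$. An equilibrium is now a pair with $u\in Q_\rho(w)$ and $\nabla L(u)+\lambda(w-w^\circ)=0$. Define $\varepsilon$ and $F$ as before, and put
$$U(\varepsilon)=\arg\min_v\Big\{L(v)+\frac\lambda2\|v-w^\circ-\varepsilon\|^2\Big\}.$$
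Let $K(\varepsilon)=H(H+\lambda I)^{-1}$ with $H=\nabla^2L(U(\varepsilon))$, and let
$$K_\rho(\varepsilon)=\rho I+(1-\rho)K(\varepsilon),\qquad C_\rho=[-(1-\rho)\Delta/2,(1-\rho)\Delta/2]^n .$$

**Theorem 5 (Convex losses).** Let $L$ also be convex, let $\rho\in[0,1)$, and suppose Assumption 1 holds.

(a) The equilibrium is almost surely unique. The vector $\varepsilon$ is uniform on $C_\rho$, and $u=U(\varepsilon)$. Conditionally on $\varepsilon$, the set $F$ has law $\mathrm{DPP}(K_\rho(\varepsilon))$.

(b) Let $\rho>0$ and run (1) with $q_t=Q_\rho(w_t)$ under Assumption 3. If the noise is conditionally centered and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le\sigma^2(1+\|q_t\|^2)$, then $(w_t,q_t)\to(w,u)$ almost surely.

(c) Suppose $w^\circ$ minimizes $L$ and $\nabla^2L\preceq\bar H$ everywhere. Let $\bar H$ have eigenvalues $\mu_j$ and diagonal entries at most $h$. Take $\lambda=h$ and $\rho\le n^{-1}\sum_j\mu_j/(\mu_j+h)$. Form $\tilde q$ by rounding the coordinates of $u$ independently and without bias to adjacent grid points. Then
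$$\mathbb EL(\tilde q)-\min L\le\frac{7\Delta^2}{24}\sum_j\min(\mu_j,h).$$

At $\rho=0$, the vector $w^\circ+\varepsilon$ has the same law as $Q(w^\circ)$. Part (a) then says that $u$ is distributed exactly as if one rounded the anchor and retrained all weights in full precision. Yet every coordinate outside $F$ lies on the grid.

Without convexity there may be many equilibria, but they can be controlled simultaneously. Write $x^\pm$ for the positive and negative parts of a scalar $x$.

**Proposition 2 (Weakly convex losses).** Suppose Assumption 1 holds and $\nabla^2L\succeq-(\lambda/2)I$. Let $\mu_j(v)$ be the eigenvalues of $\nabla^2L(v)$, and set
$$D^*=\sup_v\sum_j\Big\{\frac{\mu_j(v)^+}{\mu_j(v)^++\lambda}+\frac{6\mu_j(v)^-}{\lambda}\Big\}.$$
With probability at least $1-\delta$, every equilibrium has $|F|\le\{\rho n+D^*+\log(1/\delta)\}/\log2$.

## 6 Binary Weights

BinaryConnect uses the fixed grid $\{-1,1\}^n$ and the recursion $q_t=\operatorname{sign}(w_t)$, $w_{t+1}=w_t-\eta g_t$. Random initialization can replace the random offsets, because it prevents many weights from lying near their thresholds at the same time.

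**Theorem 6 (Error floor of BinaryConnect).** Let $w_1$ be uniform on $[-1,1]^n$. Let $\ell_t$ be convex losses, possibly chosen adaptively. Suppose the subgradients $g_t\in\partial\ell_t(q_t)$ lie in a fixed subspace of dimension $m\ge1$ and satisfy $\|g_t\|_\infty\le G$. Let $\delta\in(0,1)$ and $\eta G\le\delta/\{(m+1)n^2\}$. With probability at least $1-\delta$, for all $T$ and all $v\in[-1,1]^n$,
$$\frac1T\sum_{t\le T}\{\ell_t(q_t)-\ell_t(v)\}\le\frac{2n}{\eta T}+4mG .$$

The floor is optimal up to the factor four. Split the weights into $m$ blocks $I_j$ of equal odd size and take $\ell(q)=G\sum_j|\sum_{i\in I_j}q_i|$. Every binary vector has loss at least $mG$, while $\ell(0)=0$. Independent unbiased rounding of the minimizer $0$ has expected loss of order $G\sqrt{nm}$.

## 7 Discussion

STE improves on rounding by moving quantization error into flat directions of the loss, and oscillating weights are the cost of doing so. Weight decay balances the two effects, and the kernel $K$ determines both.

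The exact law requires random offsets and a uniform grid. For the hard quantizer, we prove convergence to it only for quadratic losses. Proposition 2 concerns equilibria and does not establish convergence for deep networks. The finite-time exponent has not been optimized, and adaptive methods such as Adam are not covered. Our optimality statements are worst-case. When all eigenvectors of $H$ are incoherent, the bound of Chee et al. (2023) for GPTQ can be smaller than (4).

## Appendix: Proofs

Let $D_S$ be the diagonal matrix that indicates $S\subseteq[n]$. We use three standard results.

- **Determinantal processes** (Kulesza and Taskar, 2012). For symmetric $0\preceq K\preceq I$, the numbers $p_K(S)=|\det(D_{S^c}-K)|$ sum to one and are the point probabilities of $\mathrm{DPP}(K)$. If $K$ is a projection of rank $m$, then $|F|=m$ almost surely.
- **Area formula** (Evans and Gariepy, 1992). For Lipschitz $\mathcal T:\mathbb R^n\to\mathbb R^n$ and Borel $\varphi\ge0$, we have $\int\sum_{x\in\mathcal T^{-1}(y)}\varphi(x)\,dy=\int\varphi\,|\det D\mathcal T|\,dx$.
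- **Robbins and Siegmund (1971).** Suppose nonnegative adapted variables satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)V_t+\alpha_t-c_t$ with $\sum\alpha_t<\infty$. Then almost surely $V_t$ converges and $\sum c_t<\infty$.

If $I-K$ is invertible and $A=K(I-K)^{-1}$, then $(D_{S^c}-K)(I-K)^{-1}=D_{S^c}-D_SA$. Hence
$$|\det(D_{S^c}-K)|=|\det A_{SS}|\,|\det(I-K)|.\tag{5}$$

### A.1 Counting equilibria

**Lemma 1.** Let $\rho\in[0,1)$. Let $U$ be a Lipschitz $C^1$ map with $DU(\varepsilon)=I-K(\varepsilon)$, not depending on $s$, and put $K_\rho=\rho I+(1-\rho)K$. Call $\varepsilon$ a *root* if $U(\varepsilon)\in Q_\rho(U(\varepsilon)-\varepsilon)$, and let $F(\varepsilon)=\{i:U(\varepsilon)_i\notin G_i\}$. A root exists for every $s$, and for Borel $\varphi\ge0$,
$$\mathbb E\sum_{\text{roots }\varepsilon}\varphi(F(\varepsilon),\varepsilon)=\frac1{\operatorname{vol}C_\rho}\int_{C_\rho}\sum_S\varphi(S,\varepsilon)\,|\det(D_{S^c}-K_\rho(\varepsilon))|\,d\varepsilon.\tag{6}$$

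*Proof.* Put $w(\varepsilon)=U(\varepsilon)-\varepsilon$. The correspondence $\varepsilon\mapsto Q_\rho(w(\varepsilon))-w(\varepsilon)$ maps $C_\rho$ into itself, has a closed graph, and has nonempty convex values. Kakutani's theorem gives a fixed point, which is a root.

The relation $u\in Q_\rho(u-\varepsilon)$ holds exactly when $\varepsilon\in C_\rho$ and each coordinate satisfies one of two alternatives:

1. $u_i\in G_i$, which describes a flat piece of the quantizer.
2. $u_i-\varepsilon_i/(1-\rho)$ is a threshold, which describes a ramp or a jump.

For $\varepsilon$ in the interior of $C_\rho$, these alternatives are exclusive. Define
$$\mathcal T_S(\varepsilon)=U(\varepsilon)-D_S\Big\{\frac{\varepsilon}{1-\rho}-\frac\Delta2\mathbf 1\Big\}.$$
Then $\varepsilon\in C_\rho$ is a root exactly when $\mathcal T_S(\varepsilon)\in s+\Delta\mathbb Z^n$ for some $S$. Each $\mathcal T_S(\partial C_\rho)$ is a null set, so almost surely all roots are interior. For an interior root, the only such $S$ is $F(\varepsilon)$.

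The translates of $[0,\Delta)^n$ tile $\mathbb R^n$. By the area formula, the left side of (6) therefore equals
$$\Delta^{-n}\sum_S\int_{C_\rho}\varphi(S,\varepsilon)\,|\det D\mathcal T_S(\varepsilon)|\,d\varepsilon.$$
Finally,
$$D\mathcal T_S=I-K-\frac{D_S}{1-\rho}=\frac{D_{S^c}-K_\rho}{1-\rho},\qquad \operatorname{vol}C_\rho=(1-\rho)^n\Delta^n.\qquad\square$$

*Proof of Theorems 1 and 5(a).* In Theorem 1, the linear equation in (3) reads $w+K\varepsilon=a$. Equilibria thus correspond to the roots for $U(\varepsilon)=a+(I-K)\varepsilon$ and $\rho=0$.

In Theorem 5, the equilibrium equation reads $\nabla L(u)+\lambda(u-w^\circ-\varepsilon)=0$, which means $u=U(\varepsilon)$. The implicit function theorem gives $DU=I-K(\varepsilon)$.

In both cases $0\preceq K_\rho\preceq I$. Taking $\varphi=1$ in (6) shows that the expected number of roots is one. A root always exists, so there is exactly one almost surely. Equation (6) is then the claimed joint law. $\square$

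### A.2 Proof of Theorem 2

Let $\gamma=\min_i\operatorname{dist}(\varepsilon_i,\{0,\pm\Delta/2\})$. Almost surely $\gamma>0$ and $\det K_{FF}\ge p_K(F)>0$. Since $K$ and $H$ are positive semidefinite with the same null space, $H_{FF}$ is invertible. If $\lambda=0$, then also $|F|=\operatorname{rank}H$, so $x\mapsto x_F$ is injective on the range of $H$. We condition on an offset $s$ with these properties.

With $e_t=w_t-w$, the recursion becomes
$$e_{t+1}=e_t-\eta_t\{H(q_t-u)+\lambda e_t+\zeta_t\}.\tag{7}$$
Monotonicity of $\bar Q$ gives $e_{t,i}(q_{t,i}-u_i)\ge0$, and we have $|q_{t,i}-u_i|\le|e_{t,i}|+\Delta$. For $i\in F$, every grid point is at distance at least $\gamma$ from $u_i$. Hence
$$M_t:=\langle e_t,q_t-u\rangle\ge\gamma\|(e_t)_F\|_1.\tag{8}$$

*Part (a).* The component $y_t=(I-P)e_t$ satisfies $y_{t+1}=(1-\lambda\eta_t)y_t$. It is identically zero when $\lambda=0$. Otherwise $y_t\to0$ and $\sum\eta_t\|y_t\|<\infty$, because eventually $\lambda\eta_t\|y_t\|=\|y_t\|-\|y_{t+1}\|$.

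Let $V_t=\|e_t\|_{H^+}^2$. We have $e_t^\top H^+H(q_t-u)=M_t-\langle y_t,q_t-u\rangle$. Expanding (7) therefore gives, for a finite constant $C'$,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-2\eta_t(M_t+\lambda V_t)+C'(\eta_t^2+\eta_t\|y_t\|)(1+V_t).\tag{9}$$
By Robbins–Siegmund, $V_t$ converges and $\sum\eta_t(M_t+\lambda V_t)<\infty$. Since $\sum\eta_t=\infty$, the limit is zero if $\lambda>0$. If $\lambda=0$, then (8) and injectivity give $M_t\ge c'\sqrt{V_t}$ for some $c'>0$, and the limit is again zero. Thus $e_t\to0$.

The coordinate $w_i$ is a threshold exactly when $i\in F$. Eventually, therefore, $q_{t,i}=u_i$ outside $F$ and $q_{t,i}\in\{w_i\pm\Delta/2\}$ on $F$.

The sequence $q_t$ is almost surely bounded, so the martingale $\sum\eta_t\zeta_t$ converges. By (7), so does $\sum\eta_t\{H(q_t-u)+\lambda e_t\}$. Kronecker's lemma gives
$$\eta_T\sum_{t\le T}\{H(q_t-u)+\lambda e_t\}\to0.$$
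Since $\inf T\eta_T>0$ and $e_t\to0$, we obtain $H(\bar q_T-u)\to0$. The coordinates of $\bar q_T-u$ outside $F$ tend to zero and $H_{FF}$ is invertible, so $\bar q_T\to u$. This gives the limiting frequencies. Every $u_i$ is at distance at least $\gamma$ from the thresholds, so eventually $\hat q_T=Q(u)$.

*Part (b).* Write $\lesssim$ for inequality up to a factor $B^{O(1)}$, uniformly in $s$. Here $e_1=H(u-w^*)/\lambda$, so $y_t=0$ and $V_1\lesssim1$. Using $\|e_t\|^2\le\|H\|V_t$, we may take $C'\lesssim1$ in (9).

Choose $c$ so that $t_0=B^c\ge\max(2,2C'/\lambda^2)$. With $k=t+t_0$, inequality (9) gives
$$\mathbb EV_{t+1}\le\Big(1-\frac3{2k}\Big)\mathbb EV_t+\frac{C'}{\lambda^2k^2}.$$
By induction, $\mathbb EV_t\le\max\{2C'/\lambda^2,(1+t_0)V_1\}/(t+t_0)$. Hence $\mathbb E\|e_t\|^2\lesssim1/t$.

Dividing (7) by $\eta_t$ and summing gives
$$H(\bar q_T-u)=\frac\lambda T\{t_0e_1-(T+t_0)e_{T+1}\}-\frac1T\sum_{t\le T}\zeta_t.$$
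Thus $\mathbb E\|H(\bar q_T-u)\|\lesssim T^{-1/2}$. For $i\notin F$, we have $q_{t,i}=u_i$ whenever $|e_{t,i}|<\gamma$, so $|q_{t,i}-u_i|\le(1+\Delta/\gamma)|e_{t,i}|$. Solving for the coordinates in $F$ yields
$$\mathbb E\|\bar q_T-u\|\lesssim(1+\|H_{FF}^{-1}\|)\gamma^{-1}T^{-1/2}.$$
By Markov's inequality,
$$\Pr(\hat q_T\ne\hat q\mid s)\lesssim(1+\|H_{FF}^{-1}\|)\gamma^{-2}T^{-1/2}.$$

It remains to average over $s$. Uniformity of $\varepsilon$ gives $\Pr\{\gamma<\delta\Delta/(4n)\}\le\delta$. By (5), $p_K(S)$ is proportional to $\det(H_{SS}/\lambda)$. Cramer's rule then gives
$$\mathbb E\operatorname{tr}H_{FF}^{-1}\le\lambda^{-1}\sum_S\sum_{i\in S}p_K(S\setminus\{i\})\le n/\lambda.$$
Hence $\Pr\{\|H_{FF}^{-1}\|>n/(\lambda\delta)\}\le\delta$. The total failure probability is at most $2\delta+B^{O(1)}\delta^{-3}T^{-1/2}$. Take $\delta=T^{-1/8}$. $\square$

### A.3 Proofs of Theorem 3 and Proposition 1

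*Proof of Theorem 3.* Put $r_i=(\Delta/2)\operatorname{sign}(\varepsilon_i)-\varepsilon_i$. For $i\in F$, the grid point nearest to $u_i=w_i+\varepsilon_i$ is $u_i+r_i$. Thus
$$\hat q-a=(I-K)\varepsilon+D_Fr .$$
The pairs $(\varepsilon_i,r_i)$ are centered, mutually independent, and independent of $F$. They satisfy
$$\mathbb E\varepsilon_i^2=\mathbb Er_i^2=\Delta^2/12,\qquad \mathbb E\varepsilon_ir_i=\Delta^2/24.$$
The linear term in the expansion of $L$ at $a$ has mean zero. Using $\Pr(i\in F)=K_{ii}$ and $(I-K)H=\lambda K$, we obtain
$$R_\lambda(H)=\frac{\Delta^2}{24}\Big\{\lambda\operatorname{tr}K(I-K)+\lambda\sum_iK_{ii}^2+\sum_iK_{ii}H_{ii}\Big\}.\tag{10}$$
This rearranges to (4).

For $\lambda=0$, the comparison with (2) follows from $K_{ii}\le1$. For $\lambda>0$, apply Jensen's inequality to the concave function $x/(x+\lambda)$ in the spectral decomposition of $H$. It gives $K_{ii}\le H_{ii}/(H_{ii}+\lambda)$, which proves the comparison. Equality forces $K_{ij}=0$ for $i\ne j$, so $H$ is diagonal. Conversely, a diagonal $H$ gives equality. $\square$

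*Proof of Proposition 1.* Expand $L(q_t)$ at $u$. The time average of the linear term tends to zero by Theorem 2. The time average of $(q_{t,i}-u_i)^2$ tends to zero outside $F$, and to $v_i^2:=\Delta^2/4-\varepsilon_i^2$ on $F$. By Cauchy–Schwarz,
$$\limsup_T\Big|\frac1T\sum_{t\le T}L(q_t)-L(u)-\frac12\sum_{i\in F}H_{ii}v_i^2\Big|\le\frac12\sum_{i,j\in F,\ i\ne j}|H_{ij}|v_iv_j .$$
We have $\mathbb Ev_i^2=\Delta^2/6$, $\mathbb Ev_i=\pi\Delta/8$, and $\Pr(i,j\in F)\le K_{ii}K_{jj}$ for $i\ne j$. Also $\mathbb EL(u)-L(a)=\Delta^2\lambda\operatorname{tr}K(I-K)/24$. Taking expectations proves (a).

In (b), the point $a$ minimizes $L$. For all large $t$,
$$L(q_t)-L^*\le\|u-a\|_H^2+\|q_t-u\|_H^2\le\|u-a\|_H^2+h\Delta^2|F|^2 .$$
Now use $\mathbb E\|u-a\|_H^2\le\Delta^2\lambda d_\lambda/12$ and $\mathbb E|F|^2\le d_\lambda+d_\lambda^2$. $\square$

### A.4 Proof of Theorem 4

Equation (4) gives $R_\lambda(H)\le\Delta^2(h+\lambda)d_\lambda/24$. The upper bounds follow from $d_0\le m$ and
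$$hd_h\le\sum_j\frac{h\mu_j}{h+\mu_j}\le\sum_j\min(\mu_j,h).$$
In both (a) and (b), $L(a)=L^*$, so $\mathrm{OPT}(H)\le R_\lambda(H)$.

For the lower bounds, let $H$ be block diagonal, with every entry of block $I_j$ equal to $b_j$, and pad it with zeros. Then
$$L(q)-L^*=\frac12\sum_jb_j\Big\{\sum_{i\in I_j}(q_i-w_i^*)\Big\}^2 .$$
Each inner sum ranges over a uniformly shifted copy of $\Delta\mathbb Z$. Hence $\mathrm{OPT}(H)=\Delta^2\sum_jb_j/24$. Taking $m$ blocks with $b_j=h$ proves (a).

For (b), associate with each $\mu_j>0$ a block of size $n_j=\lceil\mu_j/h\rceil$ and entries $b_j=\mu_j/n_j$. Its only nonzero eigenvalue is $\mu_j$, and $\min(\mu_j,h)/2\le b_j\le h$. The sizes are nonincreasing, $n_1\le n$, and $\sum_jn_j\le2n$.

The first block alone therefore fits in dimension $n$, as do all even-indexed blocks together. Both choices belong to $\mathcal H(\mu,h)$. With $z_j=\min(\mu_j,h)$, monotonicity gives $\sum_jz_j\le z_1+2\sum_{j\text{ even}}z_j$. One of the choices thus carries at least a third of $\sum_jz_j$, and has $\mathrm{OPT}(H)\ge\Delta^2\sum_jz_j/144$.

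For (c), let $\kappa_j\in[0,1]$ be the eigenvalues of $K$. Dropping the middle term of (10) gives
$$\frac{24R_\lambda(H)}{\Delta^2}\ge\sum_j\{\mu_j(1-\kappa_j)^2+h\kappa_j\}\ge\frac34\sum_j\min(\mu_j,h).\qquad\square$$

### A.5 Remaining proofs for Section 5

*Proof of Theorem 5(b).* Let $\nabla^2L\preceq\beta I$ with $\beta>0$. Let $\Psi$ be a convex function with gradient $Q_\rho$, which is $1/\rho$-Lipschitz. Set $\theta=2\lambda/\beta$ and
$$V(x)=\Psi(x)-\Psi(w)-\langle u,x-w\rangle+\frac\theta2\|x-w\|^2 .$$
The function $V$ has a Lipschitz gradient and lies between two positive multiples of $\|x-w\|^2$.

Put $e_t=w_t-w$ and $g_t=\nabla L(q_t)-\nabla L(u)$. The conditional mean increment is $-\eta_t(g_t+\lambda e_t)$. Cocoercivity of $\nabla L$ and monotonicity of $Q_\rho$ give
$$\langle\nabla V(w_t),g_t+\lambda e_t\rangle\ge\frac{\|g_t\|^2}{\beta}-\theta\|e_t\|\|g_t\|+\theta\lambda\|e_t\|^2\ge\frac{\lambda^2}{\beta}\|e_t\|^2 .$$
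Consequently, for positive constants $c',C'$,
$$\mathbb E[V(w_{t+1})\mid\mathcal F_t]\le V(w_t)-c'\eta_tV(w_t)+C'\eta_t^2\{1+V(w_t)\}.$$
Robbins–Siegmund gives $w_t\to w$, and continuity gives $q_t\to u$. $\square$

*Proof of Theorem 5(c).* Let $\bar K=\bar H(\bar H+hI)^{-1}$ and $\bar d=\operatorname{tr}\bar K$. By the definition of $U$,
$$L(U(\varepsilon))-\min L\le\min_x\Big\{\frac12\|x\|_{\bar H}^2+\frac h2\|x-\varepsilon\|^2\Big\}=\frac h2\varepsilon^\top\bar K\varepsilon .$$
The expectation is at most $h\bar d\Delta^2/24$.

Round the coordinates in $F$ one at a time. Each rounding is centered and has variance at most $\Delta^2/4$, so it increases the expected loss by at most $h\Delta^2/8$. Part (a) and monotonicity of eigenvalues give $\mathbb E|F|\le\rho n+\bar d\le2\bar d$. The total excess is at most $7h\bar d\Delta^2/24$, and $h\bar d\le\sum_j\min(\mu_j,h)$. $\square$

*Proof of Proposition 2.* The objective defining $U$ is still strongly convex. Thus Lemma 1 applies, and $K_\rho\prec I$. Fix $\varepsilon$, let $\kappa_j$ be the eigenvalues of $K_\rho$, and put $A=K_\rho(I-K_\rho)^{-1}$.

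The principal minors of $A$ of order $k$ are the diagonal entries of its $k$th compound matrix. Their absolute sum is at most the nuclear norm of that matrix, which is the $k$th elementary symmetric polynomial in the singular values of $A$. By (5),
$$\sum_S2^{|S|}|\det(D_{S^c}-K_\rho)|\le\prod_j(1-\kappa_j+2|\kappa_j|)=\prod_j(1+\kappa_j^++3\kappa_j^-).$$
In terms of the corresponding Hessian eigenvalues, $\kappa_j^+\le\rho+\mu_j^+/(\mu_j^++\lambda)$ and $\kappa_j^-\le2\mu_j^-/\lambda$. Equation (6) therefore gives
$$\mathbb E\sum_{\text{equilibria}}2^{|F|}\le\exp(\rho n+D^*).$$
Markov's inequality completes the proof. $\square$

### A.6 Proof of Theorem 6

Let $\mathcal V$ be the gradient subspace, $\tau=\eta G$, and $N_t=|\{i:|w_{t,i}|\le\tau\}|$.

Fix $S\subseteq[n]$ with $|S|=2m$, and consider the rows indexed by $S$ in a basis matrix of $\mathcal V$. Among these rows, choose a basis $J$ of their span with maximal volume. Then $|J|\le m$. By Cramer's rule, there are coefficients $|c_{ij}|\le1$ such that $z_i=\sum_{j\in J}c_{ij}z_j$ for all $z\in\mathcal V$ and $i\in S$.

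Suppose $|w_{t,i}|\le\tau$ throughout $S$ at some time $t$. Since $w_t-w_1\in\mathcal V$,
$$\Big|w_{1,i}-\sum_{j\in J}c_{ij}w_{1,j}\Big|\le(m+1)\tau\qquad\text{for all }i\in S\setminus J .$$
This event depends only on $w_1$. Conditioning on the coordinates in $J$ bounds its probability by $\{(m+1)\tau\}^m$. A union bound over at most $n^{2m}$ sets shows that, with probability at least $1-\delta$, we have $N_t<2m$ for all $t$.

Let $\Phi(x)=\|x\|_1-\langle v,x\rangle$. Then $\Phi\ge0$ and $\Phi(w_1)\le2n$. A coordinate with $|w_{t,i}|>\tau$ keeps its sign, so $|w_{t+1,i}|=|w_{t,i}|-\eta q_{t,i}g_{t,i}$. For any other coordinate, the left side exceeds the right by at most $2\tau$. Hence
$$\Phi(w_{t+1})\le\Phi(w_t)-\eta\langle g_t,q_t-v\rangle+2\tau N_t .$$
Sum over $t$ and use $\ell_t(q_t)-\ell_t(v)\le\langle g_t,q_t-v\rangle$. $\square$

## References

Bai, Y., Wang, Y.-X. and Liberty, E. (2019). ProxQuant: Quantized neural networks via proximal operators. *ICLR*.

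Beck, J. and Fiala, T. (1981). "Integer-making" theorems.*Discrete Applied Mathematics*.

Bengio, Y., Léonard, N. and Courville, A. (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

Chee, J., Backurs, A., Heck, R., Zhang, L., Kulkarni, J., Rothvoss, T. and Gopi, S. (2025). DiscQuant: A quantization method for neural networks inspired by discrepancy theory. *COLT*.

Chee, J., Cai, Y., Kuleshov, V. and De Sa, C. (2023). QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*.

Courbariaux, M., Bengio, Y. and David, J.-P. (2015). BinaryConnect: Training deep neural networks with binary weights during propagations. *NeurIPS*.

de Bruijn, N. G. (1981). Algebraic theory of Penrose's non-periodic tilings of the plane. *Indagationes Mathematicae*.

Dockhorn, T., Yu, Y., Sari, E., Zolnouri, M. and Partovi Nia, V. (2021). Demystifying and generalizing BinaryConnect. *NeurIPS*.

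Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Frantar, E., Ashkboos, S., Hoefler, T. and Alistarh, D. (2023). GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*.

Gautier, G., Bardenet, R. and Valko, M. (2017). Zonotope hit-and-run for efficient sampling from projection DPPs. *ICML*.

Ichikawa, Y., Kashiwamura, S. and Sakata, A. (2025). High-dimensional learning dynamics of quantized models with straight-through estimator. Preprint.

Jeong, H., Xin, J. and Yin, P. (2025). Beyond discreteness: Finite-sample analysis of straight-through estimator for quantization. Preprint.

Jin, L., Ma, J., Liu, Z., Gromov, A., Defazio, A. and Xiao, L. (2025). PARQ: Piecewise-affine regularized quantization. *ICML*.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*.

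Li, H., De, S., Xu, Z., Studer, C., Samet, H. and Goldstein, T. (2017). Training quantized nets: A deeper understanding. *NeurIPS*.

Lybrand, E. and Saab, R. (2021). A greedy algorithm for quantizing neural networks. *Journal of Machine Learning Research*.

Ma, J. and Xiao, L. (2025). Quantization through piecewise-affine regularization: Optimization and statistical guarantees. Preprint.

Nagel, M., Fournarakis, M., Bondarenko, Y. and Blankevoort, T. (2022). Overcoming oscillations in quantization-aware training. *ICML*.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*.

Yin, P., Lyu, J., Zhang, S., Osher, S., Qi, Y. and Xin, J. (2019). Understanding straight-through estimator in training activation quantized neural nets. *ICLR*.

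Ying, Y. (2026). Stability and generalization of straight-through estimators for training two-layer quantized neural networks. arXiv:2609.06430.

Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026). Temporal-difference calibration of black-box simulators. Preprint.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association*.
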